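\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prob}{Problem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathcal{KL}(\mathcal{P}_1\|\mathcal{P}_0)}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Short proofs and a correction for secrecy under stealthy hacking in remote state estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends state estimates of an unstable linear system over a lossy link with acknowledgments (ACKs), and an eavesdropper may reprogram its schedule. We give short proofs of the two theorems of Lu, Quevedo, Gupta, and Dey on this model. With reliable ACKs, a large enough transmission threshold, and a detection window longer than the threshold, the pigeonhole principle shows that every attack with finite Kullback-Leibler divergence leaves the eavesdropper's error unbounded. In the other direction, suppose that the eavesdropper could track a sensor that always transmits. One scalar recursion shows that, against any reference policy with a stationary distribution, some attack has bounded error and changes the statistics of a fixed window arbitrarily little in total variation. This gives the feasibility theorem of Lu et al. It also gives their non-attainability corollary, which uses the Kullback-Leibler divergence, whenever every reception pattern is possible under the reference policy. That corollary was stated for all reference policies with lossy ACKs. We give a counterexample, and show that our condition is necessary for the corollary to hold over its stated range of eavesdropper channels.
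\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} links let a cyber-physical system be monitored from a distance, but they also expose its state to anyone within range. When the plant is unstable, the transmission schedule can itself protect the state. A listener's error grows exponentially between the packets that it intercepts, so even rare long gaps can make its expected error infinite.

Tsiamis et al. \cite{tsiamis} called a scheme perfectly secret if the expected error is bounded for the intended user and unbounded for the eavesdropper. They achieved this by withholding packets at random when the user has the better channel. Leong et al. \cite{leong} removed the channel advantage by using ACKs and a threshold schedule. Eavesdroppers that interfere with the links were studied in \cite{ding,kennedy1}, and an encoding that needs no ACKs was given in \cite{kennedy2}.

Lu, Quevedo, Gupta, and Dey \cite{lu} allowed the eavesdropper to rewrite the schedule, subject to a Kullback-Leibler (KL) stealthiness constraint in the spirit of \cite{bai}. Their main result has two halves.\footnote{Statement numbers and comments refer to the arXiv version of \cite{lu}. We have not compared its proofs with those of the journal version.} With reliable ACKs, a threshold schedule remains secret against every stealthy attack \cite[Theorem~5]{lu}. With lossy ACKs and a good enough eavesdropping channel, the attacker's linear program, in which stealthiness is an $l_1$ constraint, is feasible \cite[Theorem~8]{lu}. From this they infer that no reference policy is secret under the KL constraint \cite[Corollary~10]{lu}.

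The proof of the first half in \cite{lu} invokes a structure theorem for optimal policies from \cite{leong}. The second half passes through a hidden Markov model, a Lipschitz estimate, the inverse of a matrix whose size grows with a truncation horizon, and a comparison of two linear programs. Such limits need care, because stationary distributions of truncated chains need not converge to that of the original chain \cite{infanger}. We know of no other proof of these results.

In this paper, we argue directly with the holding times. Several ingredients come from earlier work. The event that packets reach the user and miss the eavesdropper is from \cite{leong}. The truncated attack, its geometric tail, and the monotonicity of a stationary holding-time distribution appear in \cite[Appendices~F and~G]{lu}. Running two systems on the same random inputs is the standard coupling method \cite{lindvall}. Our contributions are the following.
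\begin{itemize}
\item We prove \cite[Theorem~5]{lu} by a pigeonhole argument that uses nothing about optimal policies.
\item We bound the effect of the truncated attack by a scalar recursion and a union bound. This one estimate replaces the four steps listed above. It gives \cite[Theorem~8]{lu}, and it gives \cite[Corollary~10]{lu} whenever every reception pattern has positive reference probability. When both packets and ACKs can be lost, this includes all policies whose transmission probabilities are eventually positive.
\item We show that \cite[Corollary~10]{lu} is false without a condition on the reference policy. For an unstable plant and a lossy data link, our condition is exactly what is needed for its conclusion to hold for all the eavesdropper channels that it allows.
\end{itemize}
No result of \cite{lu} or \cite{leong} is used in the proofs. We do not treat the computation of optimal policies in \cite{lu}.

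Section~\ref{sec2} sets up the model, and Section~\ref{sec3} describes the reference policy. Section~\ref{sec4} states the results. Section~\ref{sec5} gives the counterexample, and Section~\ref{sec6} concludes. The two theorems are proved in Appendices~\ref{appA} and~\ref{appB}.

Notations: $\mathbb{N}=\{0,1,\dots\}$. The spectral radius of $A$ is $r$, and $\|\cdot\|_1$ is the $l_1$ norm. The \emph{long-run law} of a discrete random sequence $Z_k$ is the limit of $\frac1T\sum_{k<T}\PP(Z_k\in\cdot)$ as $T\to\infty$.

\section{Problem formulation}
\label{sec2}
\subsection{System model}

We use the model of \cite{lu}. The plant is
\begin{equation*}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation*}
with $x_k\in\mathbb{R}^{n_s}$ and independent white Gaussian noises of covariances $Q$ and $R$. The pair $(C,A)$ is observable and $(A,\sqrt Q)$ is controllable. The sensor runs a steady-state Kalman filter with error covariance $\bar P$. If a receiver's newest estimate is $j$ slots old, the trace of its error covariance is
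\begin{equation*}
c_j=\tr\Big(A^j\bar P(A^j)^\top+\sum_{i<j}A^iQ(A^i)^\top\Big).
\end{equation*}

In slot $k\ge1$ the sensor transmits ($\nu_k=1$) or is silent ($\nu_k=0$). The data link, the ACK link, and the adversary's link are described by Bernoulli variables $\gamma_k$, $\gamma_k^a$, and $\gamma_k^e$. Their means are $\lambda,\lambda_a\in(0,1]$ and $\lambda_e\in(0,1)$. They are independent of each other, of the past, and of $\nu_k$. The legitimate estimator observes $o_k=\nu_k\gamma_k$, and we call a slot with $o_k=1$ a \emph{reception}. A transmission is acknowledged with probability $p=\lambda\lambda_a$.

\subsection{Problem setup}

The holding times $\eta_k$, $\eta_k^s$, and $\eta_k^e$ of the estimator, the sensor, and the adversary start at $0$. They are reset to $0$ when $o_k=1$, $o_k\gamma_k^a=1$, and $\nu_k\gamma_k^e=1$, respectively. Otherwise they increase by one. The averaged expected error covariances are
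\begin{equation*}
J_l=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb{E}\,c_{\eta_k},\quad
J_e=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb{E}\,c_{\eta^e_k}.
\end{equation*}
\emph{Perfect secrecy} means $J_l<\infty$ and $J_e=\infty$.

The plant enters the proofs only through two facts. First, if $r>1$, there is $\beta>0$ with
\begin{equation}
c_j\ge\beta r^{2j}\quad\text{for all } j\ge n_s. \label{lower}
\end{equation}
Indeed, controllability gives $\sum_{i<n_s}A^iQ(A^i)^\top\ge\varepsilon I$ for some $\varepsilon>0$. The last $n_s$ terms of the sum in $c_j$ therefore contribute at least $\varepsilon r^{2(j-n_s)}$. Second,
\begin{equation}
\sum_j c_j\theta^j<\infty\quad\text{if } 0\le\theta<1 \text{ and } \theta r^2<1. \label{upper}
\end{equation}
This holds because $\|A^j\|^{1/j}\to r$, so that $c_j=O(y^j)$ for every $y>\max(1,r^2)$.

\section{Estimation before an intrusion}
\label{sec3}

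Under a \emph{reference policy} $\{\tau_i\}$, the sensor transmits in slot $k+1$ with probability $\tau_i$ when $\eta_k^s=i$. The probability that an ACK is followed by $i$ slots without one is
\begin{equation*}
s_i=\prod_{m<i}(1-p\tau_m),\qquad s_0=1.
\end{equation*}
As in \cite{lu}, reference policies are assumed throughout to have a stationary distribution. That is, $\sum_i s_i<\infty$, and the stationary law of $\eta^s$ is
\begin{equation*}
\pi_i=s_i\Big/\sum_m s_m .
\end{equation*}
This excludes no useful policy for an unstable plant. If the sum diverges, then ACKs, and hence transmissions, have long-run rate zero, so $J_l=\infty$ by (\ref{lower}).

We use the ergodic theorem for countable Markov chains in the following form \cite[Sections~1.7 and~1.10]{norris}. Suppose that the initial state has finite mean return time. Then the chain has a unique stationary law on the states that it can reach, this law is positive on those states, and it is the long-run law of the chain.

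\section{Stealthy malicious policies}
\label{sec4}
\subsection{Stealthy constraints}

Under a \emph{malicious policy} $\{\tilde\tau_{ij}\}$, the sensor transmits in slot $k+1$ with probability $\tilde\tau_{ij}$ when $(\eta_k^s,\eta_k^e)=(i,j)$. We realize every policy by comparing its transmission probability with a fresh uniform variable $\xi_{k+1}\in[0,1)$.

Fix a detection horizon $N_r\ge1$. Let $\mathcal{P}_0$ and $\mathcal{P}_1$ be the long-run laws of the window $o_{k+1:k+N_r}$ under the reference and the malicious policy. Let $\omega_s$ and $\rho_s$ be the corresponding long-run laws of $(\eta_k^s,\nu_{k+1})$. The two stealthy constraints of \cite{lu} are
\begin{align}
\KL=\sum_{z}\mathcal{P}_1(z)\log\frac{\mathcal{P}_1(z)}{\mathcal{P}_0(z)}&\le\epsilon_{kl}, \label{kl}\\
\|\rho_s-\omega_s\|_1&\le\epsilon_s. \label{l1}
\end{align}
The divergence is finite exactly when $\mathcal{P}_0(z)=0$ implies $\mathcal{P}_1(z)=0$. All these limits exist for the attack that we construct. For a general malicious policy, $\mathcal{P}_1$ may be any limit point of the averages. In that case, averages in the proofs are taken along the subsequence that defines $\mathcal{P}_1$.

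\subsection{Reference policies with spaced receptions}

If the reference policy keeps receptions apart, a stealthy attack must do so too. This limits how often the adversary can listen.

\begin{thm}\label{thm1}
\textbf{(Attainability):} Let $r>1$, and let $d$ be an integer with $1\le d\le N_r$ and
\begin{equation}
\lambda(1-\lambda_e)\,r^{2d}>1. \label{gap}
\end{equation}
Suppose that, under the reference policy, no $d$ consecutive slots contain two receptions. Then every malicious policy with $\KL<\infty$ has $J_e=\infty$.

In particular, this conclusion holds if $\lambda_a=1$, the reference policy transmits exactly when $\eta_k^s>\bar t$, $N_r>\bar t$, and (\ref{gap}) holds with $d=\bar t+1$.
\end{thm}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The last assertion is \cite[Theorem~5]{lu}. Under that threshold policy, $\PP(\eta_k=i)\le s_i=(1-\lambda)^{i-\bar t-1}$ for $i>\bar t+1$. By (\ref{upper}), the policy has $J_l<\infty$ whenever $(1-\lambda)r^2<1$.

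\subsection{The truncated attack}

For an integer $N\ge1$, consider the malicious policy
\begin{equation}
\tilde\tau_{ij}=\begin{cases}\tau_i,& \max(i,j)<N,\\ 1,&\max(i,j)\ge N.\end{cases} \label{attack}
\end{equation}
Put
\begin{equation*}
\delta_N=\frac1N\Big(\frac1p+\frac1{\lambda_e}\Big),\quad
\Delta_N=N_r\delta_N+\sum_{i}\min(s_i,\delta_N).
\end{equation*}
Since $\sum_i s_i<\infty$, dominated convergence gives $\Delta_N\to0$ as $N\to\infty$.

\begin{thm}\label{thm2}
\textbf{(Stealthiness of the truncated attack):} Suppose that $(1-\lambda_e)r^2<1$. For every reference policy with a stationary distribution and all $N_r,N\ge1$, the policy (\ref{attack}) has $J_e<\infty$ and
\begin{equation*}
\|\rho_s-\omega_s\|_1\le2\Delta_N,\qquad \|\mathcal{P}_1-\mathcal{P}_0\|_1\le2\Delta_N .
\end{equation*}
\end{thm}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Thus the attack changes the long-run alarm probability of any test on a window of $N_r$ observations by at most $\Delta_N$.

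\subsection{Feasibility and non-attainability}

The \emph{clipped state} is $(\min(\eta_k^s,N),\min(\eta_k^e,N))$. It obeys the same reset rules as $(\eta_k^s,\eta_k^e)$, with each increment capped at $N$. Write $K(i,j\mid i',j',a)$ for its transition probabilities under the action $\nu_{k+1}=a$. The finite linear program \cite[Problem~3]{lu} is as follows.

\begin{prob}\label{prob1}
Over probability vectors $\rho_t$ on $\{0,\dots,N\}^2\times\{0,1\}$, minimize $J_e$ for the policy with occupation measure $\rho_t$, subject to:
\begin{itemize}
\item[(a)] $\sum_a\rho_t(i,j,a)=\sum_{i',j',a}\rho_t(i',j',a)K(i,j\mid i',j',a)$;
\item[(b)] $\rho_t(i,j,0)=0$ whenever $\max(i,j)=N$;
\item[(c)] the $(i,a)$-marginal of $\rho_t$ is within $l_1$ distance $\epsilon_s$ of the law obtained from $\omega_s$ by merging all $i\ge N$.
\end{itemize}
\end{prob}

\begin{coro}\label{cor3}
\textbf{(Feasibility):} Suppose that $(1-\lambda_e)r^2<1$. For every reference policy with a stationary distribution and every $\epsilon_s>0$, Problem~\ref{prob1} has a feasible point with $J_e<\infty$ for all large $N$.
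\end{coro}
\begin{proof}
Let $\rho_t$ be the stationary law of the clipped state and the next action under (\ref{attack}). Stationarity gives (a), and (\ref{attack}) gives (b). Merging states does not increase $l_1$ distance. Hence Theorem~\ref{thm2} gives $J_e<\infty$, and gives (c) once $2\Delta_N\le\epsilon_s$.
\end{proof}

This is \cite[Theorem~8]{lu}, without its hypothesis $\lambda_a<1$. As in the proof given there, $N$ depends on $\epsilon_s$. This cannot be avoided: (a) and (b) force $\rho_t(0,N,1)\ge p(1-\lambda_e)^{N+1}$, while $\omega_s(0,1)=0$ if $\tau_0=0$.

We say that $\mathcal{P}_0$ has \emph{full support} if $\mathcal{P}_0(z)>0$ for every $z\in\{0,1\}^{N_r}$.

\begin{coro}\label{cor4}
\textbf{(Non-attainability):} Suppose that $(1-\lambda_e)r^2<1$ and that $\mathcal{P}_0$ has full support. For every $\epsilon_{kl}>0$ and all large $N$, the policy (\ref{attack}) satisfies (\ref{kl}) and has $J_e<\infty$.

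Full support holds if $\lambda<1$, $\lambda_a<1$, and some $N_r$ consecutive entries of $\{\tau_i\}$ are positive.
\end{coro}
\begin{proof}
Under full support, $\KL$ is a continuous function of $\mathcal{P}_1$ that vanishes at $\mathcal{P}_0$. So the first claim follows from Theorem~\ref{thm2}.

For the second, let $\tau_i,\dots,\tau_{i+N_r-1}>0$. We have $\pi_i>0$ because $p<1$. From state $i$, the sensor can transmit $N_r$ times in a row without getting an ACK. Each of these packets can be lost, with probability $1-\lambda>0$, or received with its ACK lost, with probability $\lambda(1-\lambda_a)>0$. Hence every word has positive probability.
\end{proof}

For $\lambda,\lambda_a<1$, Corollary~\ref{cor4} covers every horizon $N_r$ as soon as $\tau_i>0$ for all large $i$. This includes all threshold policies and the whole class optimized in \cite[Section~V]{lu}. Lost ACKs are used only to obtain full support, and the next result shows that full support cannot be weakened.

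\begin{prop}\label{prop5}
\textbf{(Necessity of full support):} Let $r>1$ and $\lambda<1$, and suppose that $\mathcal{P}_0$ does not have full support. For all $\lambda_e>1-r^{-2}$ close enough to $1-r^{-2}$, every malicious policy with $\KL<\infty$ has $J_e=\infty$.
\end{prop}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

Now fix $r>1$, $\lambda<1$, $\lambda_a$, a reference policy, and $N_r$. By Corollary~\ref{cor4} and Proposition~\ref{prop5}, an attack satisfying (\ref{kl}) with $J_e<\infty$ exists for all $\lambda_e\in(1-r^{-2},1)$ and all $\epsilon_{kl}>0$ if and only if $\mathcal{P}_0$ has full support.

\section{Numerical example}
\label{sec5}

In \cite[Corollary~10]{lu}, such an attack is asserted to exist for every reference policy and horizon whenever $\lambda_a<1$ and $\lambda_e\in(1-r^{-2},1)$. For a counterexample, take the scalar system $A=2$, $C=Q=R=1$, with
\begin{equation*}
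\lambda=\lambda_a=0.99,\quad \lambda_e=0.8,\quad
\tau_i=\begin{cases}1,& i\text{ odd},\\ 0,& i\text{ even}.\end{cases}
\end{equation*}
Then $\lambda_e>1-r^{-2}=0.75$, so these hypotheses hold.

Here $c_j$ is increasing and is $O(4^j)$, while $s_i=(1-p)^{\lfloor i/2\rfloor}$ with $16(1-p)=0.3184<1$. Since $\eta_k\le\eta_k^s$ and $\PP(\eta_k^s=i)\le s_i$, the reference policy has $J_l\le\sum_i s_ic_i<\infty$.

After every transmission $\eta^s$ is even, so the next slot is silent. Moreover, $\lambda(1-\lambda_e)r^4=3.168>1$. Theorem~\ref{thm1} therefore applies with $d=2$ and any $N_r\ge2$. Every malicious policy that satisfies (\ref{kl}) has $J_e=\infty$, although the ACK link is lossy.

The step of \cite{lu} that fails is the claim, in its Appendix~E, that $\lambda_a<1$ gives every reception pattern positive probability. In this example the pattern $11$ never occurs.

\section{Conclusions}
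\label{sec6}

The attainability theorem of \cite{lu} follows from the pigeonhole principle, and its feasibility theorem follows from a scalar recursion and a union bound. These proofs also locate the role of the ACK link. When $(1-\lambda_e)r^2<1$, an attack with bounded error can be made arbitrarily stealthy in total variation on a fixed window, whether or not ACKs are lost. Under the KL constraint, a reference policy can then remain secret only by making some reception pattern impossible. On a lossy data link, lost ACKs remove such patterns from threshold policies, but not from all policies.

\appendices

\section{Proof of Theorem \ref{thm1}}
\label{appA}

Fix a malicious policy with finite divergence. Let $B_k$ be the event that slots $k+1,\dots,k+d$ contain at least two receptions. Since $d\le N_r$, this is a property of the window $o_{k+1:k+N_r}$. It has probability zero under $\mathcal{P}_0$, hence also under $\mathcal{P}_1$. So the averages of $\PP(B_k)$ tend to zero.

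Let $q=\lambda(1-\lambda_e)$ and fix $m\ge n_s$. Given the past, each transmission reaches the estimator and misses the adversary with probability $q$. So with probability at least $q^{m+1}$, this happens to each of the first $m+1$ transmissions after time $k$ (or to all of them, if there are fewer).

On this event, consider slots $k+1,\dots,k+md$. If they contain at most $m$ transmissions, the adversary hears nothing in them. Otherwise they contain $m+1$ receptions, and two of these fall in the same one of $m$ consecutive blocks of length $d$. Therefore
\begin{equation}
q^{m+1}\le\PP(\eta^e_{k+md}\ge md)+\sum_{l<m}\PP(B_{k+ld}). \label{pigeon}
\end{equation}
Average over $k$. The last sum disappears in the limit, and (\ref{lower}) gives $J_e\ge\beta q\,(qr^{2d})^m$. By (\ref{gap}), letting $m\to\infty$ yields $J_e=\infty$.

If $\lambda_a=1$, every reception resets $\eta^s$, after which the threshold policy is silent for $\bar t+1$ slots. This proves the last assertion. \hfill$\blacksquare$

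\section{Proof of Theorem \ref{thm2}}
\label{appB}

Write $\delta=\delta_N$. Under (\ref{attack}), from any state the sensor transmits within $N+1$ slots, and its first transmission leads to $(\eta^s,\eta^e)=(0,0)$ with probability $p\lambda_e$. So $(0,0)$ has finite mean return time, and the chain has a stationary law $\mu$ with $\mu(0,0)>0$. Below, $\PP$ refers to the chain started from $\mu$. Call slot $k+1$ \emph{forced} if $\max(\eta_k^s,\eta_k^e)\ge N$.

\emph{Step 1: Forced slots are rare, and $J_e<\infty$.}
Let $h_j=\PP(\eta_0^e=j)$. The value $j+1$ can be reached only from $j$, so $h_j$ is non-increasing and $h_N\le1/N$. For $j\ge N$ the sensor always transmits, so $h_{j+1}=(1-\lambda_e)h_j$. Hence $\PP(\eta_0^e\ge N)\le1/(N\lambda_e)$. The same argument gives $\PP(\eta_0^s\ge N)\le1/(Np)$. Thus each slot is forced with probability at most $\delta$.

By stationarity, the law of the chain started at $(0,0)$ is at most $\mu/\mu(0,0)$ at every time. So $J_e\le\sum_jc_jh_j/\mu(0,0)$, which is finite by (\ref{upper}).

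\emph{Step 2: The law of $\eta^s$ changes little.}
Put
\begin{equation*}
\sigma_i=\PP(\eta_0^s=i),\qquad e_i=\PP(\eta_0^s=i,\nu_1=1)-\tau_i\sigma_i .
\end{equation*}
The attack only raises transmission probabilities, and only in forced slots. So $e_i\ge0$ and $\sum_ie_i\le\delta$. Stationarity gives $\sigma_{i+1}=(1-p\tau_i)\sigma_i-pe_i$. Hence $u_i=\sigma_0s_i-\sigma_i$ satisfies
\begin{equation*}
u_0=0,\qquad u_{i+1}=(1-p\tau_i)u_i+pe_i .
\end{equation*}
It follows that $0\le u_i\le\sum_{m<i}e_m\le\delta$. Also $u_i\le s_i$, so
\begin{equation*}
U:=\sum_iu_i\le\sum_i\min(s_i,\delta).
\end{equation*}
The sequence $\sigma_i+u_i=\sigma_0s_i$ is proportional to $\pi_i$ and has sum $1+U$. Therefore
\begin{equation}
\sigma_i\le(1+U)\pi_i\quad\text{for all } i. \label{dom}
\end{equation}

\emph{Step 3: The window changes little.}
Let $\mathcal{M}_1$ be the law of $Z=(\eta_0^s,\nu_1,o_{1:N_r})$ under $\PP$. Let $\mathcal{L}_i$ be the law of $Z$ under the reference policy started at $\eta_0^s=i$, and put $\mathcal{M}_0=\sum_i\pi_i\mathcal{L}_i$.

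Beside the attacked sensor, run a reference sensor from the same $\eta_0^s$, with the same variables $\xi_k$, $\gamma_k$, and $\gamma_k^a$. The two produce the same $Z$ unless one of the slots $1,\dots,N_r$ is forced. By Step~1 and (\ref{dom}), every set $E$ of values of $Z$ satisfies
\begin{align*}
\mathcal{M}_1(E)&\le\sum_i\sigma_i\mathcal{L}_i(E)+N_r\delta\\
&\le(1+U)\mathcal{M}_0(E)+N_r\delta\le\mathcal{M}_0(E)+\Delta_N .
\end{align*}
Taking $E=\{\mathcal{M}_1>\mathcal{M}_0\}$ gives $\|\mathcal{M}_1-\mathcal{M}_0\|_1\le2\Delta_N$. By the ergodic theorem, $\rho_s$ and $\mathcal{P}_1$ are marginals of $\mathcal{M}_1$, and $\omega_s$ and $\mathcal{P}_0$ are the corresponding marginals of $\mathcal{M}_0$. Both bounds follow. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop5}}
\label{appC}

Write $L=N_r$ and $\theta=1-\lambda_e$. Choose a word $z$ with $\mathcal{P}_0(z)=0$, and let $b=\PP(\gamma_{1:L}=z)$. Then $b>0$ because $0<\lambda<1$, and neither $z$ nor $b$ depends on $\lambda_e$. Fix a malicious policy with finite divergence, so that $\mathcal{P}_1(z)=0$.

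Let $G_k$ be the event that the adversary hears nothing in slots $k+1,\dots,k+L$ or that $o_{k+1:k+L}=z$. Condition on the past up to time $k$ and on all variables $\xi,\gamma,\gamma^a$ in this block. Let $n\le L$ be the number of transmissions in the block when all its variables $\gamma^e$ are zero. Zeros in those $n$ slots alone produce the same run. So $G_k$ has conditional probability at least $\theta^n\ge\theta^L$.

If $\gamma_{k+1:k+L}=z$, this bound improves to $\theta^{L-1}$. This is clear when $n<L$. When $n=L$, misses by the adversary in the first $L-1$ slots already make the sensor transmit in all $L$ slots, and then $o_{k+1:k+L}=z$. Given only the past, $G_k$ thus has probability at least
\begin{equation*}
\kappa=(1-b)\theta^L+b\,\theta^{L-1}.
\end{equation*}
Applying this to $m\ge n_s$ consecutive blocks gives
\begin{equation*}
\kappa^m\le\PP(\eta^e_{k+mL}\ge mL)+\sum_{l<m}\PP(o_{k+lL+1:k+lL+L}=z).
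\end{equation*}
Averaging as in (\ref{pigeon}) yields $J_e\ge\beta(\kappa r^{2L})^m$. At $\theta=r^{-2}$ we have $\kappa r^{2L}=1-b+br^2>1$. By continuity, $\kappa r^{2L}>1$ also for $\theta$ slightly below $r^{-2}$. Letting $m\to\infty$ gives $J_e=\infty$. \hfill$\blacksquare$

\end{document}
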